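\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{The cost of relative errors in projection methods\\ for convex feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the convex feasibility problem for two sets that are accessible only through feasible inexact projections with relative tolerance $\theta$, as in the alternating conditional gradient method. We determine the smallest residual that a deterministic method can guarantee after $N$ such projections, starting at distance $R$ from the intersection. Up to a threshold of about $(\ln 2)/(2\theta)$ projections, it is exactly $R/\sum_{j=0}^N(1-2\theta)^j$. Beyond the threshold, we identify the ratio of $R$ to the residual within an additive error of one, and the residual is asymptotic to $2R\sqrt{\theta/((1-\theta)N)}$. Thus every fixed positive tolerance rules out acceleration. A new reflection method attains these bounds for all $N$ at once. It converges for every $\theta<1$, which is the exact range in which dimension-free progress is possible. We also find the optimal order of complexity for possibly disjoint sets, for linearly regular sets, and for the full three-term tolerance of the alternating conditional gradient method. Exactly one of its three terms is compatible with acceleration.
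\end{abstract}

\noindent{\bf Keywords:} Convex feasibility problem, inexact projections, relative error, oracle complexity, acceleration.

\noindent{\bf AMS:} 65K05, 90C25, 90C60.

\section{Introduction}
Given nonempty closed convex sets $A,B\subset\R^n$, the {\it convex feasibility problem} is to
\begin{equation}\label{eq:cfp}
\mbox{find } x^*\in A\cap B.
\end{equation}
We measure the quality of a point $z$ by its {\it residual}
\[
r(z):=\dist(z,A)+\dist(z,B).
\]
Started at a point of $A$ within distance $R$ of $A\cap B$, the alternating projection method \cite{BB,CG,vN} reaches a residual $O(R/\sqrt N)$ after $N$ projections. Accelerated schemes, such as averages along the Peaceman--Rachford iteration \cite{DY}, reach $O(R/N)$.

Since exact projections can be expensive, D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} replace the projection of $v$ onto a set $C$ by any point $w\in C$ such that
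\begin{equation}\label{eq:three}
\langle v-w,z-w\rangle\le \gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2,\qquad\forall z\in C,
\end{equation}
where $u\in C$ is a reference point. Such points are computed and certified by the conditional gradient method. The resulting {\it alternating conditional gradient (ACondG) method} is shown in \cite{DFP} to converge when the forcing parameters $\gamma,\theta,\lambda$ are small enough and, for disjoint sets, summable. No rate is given there, but in the experiments it took fewer iterations than its exact counterpart. This raises a basic question: {\it how much does the best possible method lose when projections are replaced by \eqref{eq:three}?} One might expect the loss to be a constant factor, as it is for other relative error rules, even in accelerated methods \cite{BTB,BGK,MS,SS}.

The aim of this paper is to answer this question. We first take $\gamma=\lambda=0$ and $0\le\theta<1$. Let $R\,\E_N(\theta)$ be the smallest residual that a deterministic method can guarantee, in every dimension, with $N$ inexact projections. Put $\kappa=\theta/(1-\theta)$, and let $J$ be the last index up to which the powers $(1-2\theta)^j$ stay at least $1/2$. Our main result, Theorem~\ref{th:main}, is that
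\[
\frac1{\E_N(\theta)}=\sum_{j=0}^N(1-2\theta)^j\quad\mbox{if } N\le J,
\qquad\quad
\left|\frac1{\E_N(\theta)}-\frac{\sqrt{1+4\kappa(N-J)}}{4\kappa}\right|\le1\quad\mbox{if } N>J.
\]
So acceleration is possible for about $(\ln2)/(2\theta)$ steps, and then it stops. A residual $\varepsilon R$ costs $\Theta(1/\varepsilon+\kappa/\varepsilon^2)$ projections, and for fixed $\theta>0$ the cost is asymptotic to $4\kappa/\varepsilon^2$. For $\theta=1/5$, for instance, plain alternation as in ACondG is asymptotically within a factor $5/3$ of optimal. The upper bounds come from a single method that stores a few vectors and needs neither $N$ nor $R$. It converges for all $\theta<1$, whereas plain alternation can cycle at $\theta=1/2$.

Three further results complete the picture. The distance between disjoint sets can be computed at the same order of cost with a fixed tolerance, so summability is unnecessary. Under linear regularity with constant $\sigma$, the cost is $\Theta((1/\sigma+\kappa/\sigma^2)\log(1/\varepsilon))$. For the full rule \eqref{eq:three}, with $\gamma\le1$ and $\theta+\lambda$ bounded below $1/2$, the cost is $\Theta(1/\varepsilon+(\gamma+\theta)/\varepsilon^2)$. Hence the $\lambda$-term is harmless and the other two are not.

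The closest earlier work is that of Devolder, Glineur and Nesterov \cite{DGN,DGN2}. They show that accelerated gradient methods must accumulate {\it absolute} errors in a first-order oracle, by viewing a nonsmooth function as an inexact smooth one. A geometric form of that idea is one ingredient of our lower bounds. Another is the resisting oracle technique of Nemirovski and Yudin \cite{NY}, which was used for exact proximal oracles in \cite{WS} and for exact minimax values in \cite{DT,PR}. For $\theta=0$ our formula gives $1/(N+1)$, in line with known results for fixed-point iterations \cite{PR} and for exact projections \cite{Exch}; we claim no novelty for that endpoint. Lower bounds for a different weakening of the proximal oracle appear in \cite{Garber}, and feasibility methods that count linear minimizations rather than projections appear in \cite{BPW}. We know of no earlier lower bound that reflects the tolerance in \eqref{eq:three}.

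Section~\ref{sec:prel} fixes the model. Section~\ref{sec:method} presents the new method, and Section~\ref{sec:opt} proves that it is optimal. Section~\ref{sec:other} contains the three further results, and Section~\ref{sec:concl} some final remarks.

\bigskip
\noindent{\bf Notation.} We write $\N=\{0,1,\dots\}$, $t_+=\max\{t,0\}$ and $0^0=1$. The norm is Euclidean. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\section{Preliminaries}\label{sec:prel}
In this section we define the inexact projections and the methods that we compare.

\begin{definition}
Let $C$ be a nonempty closed convex set and $\theta\ge0$. A {\it $\theta$-projection} of $v$ onto $C$ is a point $w\in C$ such that $\langle v-w,z-w\rangle\le\theta\|w-v\|^2$ for all $z\in C$.
\end{definition}

The exact projection is the only $0$-projection, and it is a $\theta$-projection for every $\theta$. Unless stated otherwise, $0\le\theta<1$.

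\begin{lemma}\label{le:basic}
The following statements hold:
\begin{itemize}
\item[(i)] a point $w\in C$ is a $\theta$-projection of $v$ if and only if $\langle w-v,z-v\rangle\ge(1-\theta)\|w-v\|^2$ for all $z\in C$;
\item[(ii)] in that case, $(1-\theta)\|w-v\|\le\dist(v,C)$;
\item[(iii)] a $\theta$-projection onto $A$ and a $\theta$-projection onto $B$ together form a $\theta$-projection onto $A\times B$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) follows from $\langle v-w,z-w\rangle=\|w-v\|^2-\langle w-v,z-v\rangle$. Item (ii) follows from (i) and the Cauchy--Schwarz inequality. For (iii), add the two defining inequalities.
\end{proof}

\begin{definition}
A {\it method with $N\ge1$ calls} is given $\theta$, a point $x^0\in A$ and a positive number $R\ge\dist(x^0,A\cap B)$. In each call it selects one of the two sets and a point of $\R^n$, and receives a $\theta$-projection of that point onto that set. It then outputs a point $z\in\R^n$. The selections and the output are arbitrary deterministic functions of the data received so far. The {\it error} of the method is the supremum of $r(z)/R$ over all dimensions, sets, inputs and admissible answers. We denote by $\E_N(\theta)$ the infimum of the errors of all methods with $N$ calls.
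\end{definition}

Throughout the paper we use the constants
\[
\kappa:=\frac{\theta}{1-\theta},\qquad \beta:=1-2\theta,\qquad J:=\sup\{k\in\N:\ \beta^j\ge1/2 \mbox{ for } j=0,\dots,k\},
\]
\[
\Lambda_N:=\sum_{j=0}^N\beta^j\quad\mbox{if }N\le J,\qquad\quad
\Lambda_N:=\frac{\sqrt{1+4\kappa(N-J)}}{4\kappa}\quad\mbox{if }N>J.
\]
Thus $J=\infty$ if $\theta=0$, and $J=0$ if $\theta>1/4$. If $\theta>0$, then $\beta^{J+1}<1/2$, and so
\begin{equation}\label{eq:J}
J+1\ge\sum_{j=0}^J\beta^j=\frac{1-\beta^{J+1}}{2\theta}>\frac1{4\theta}=\frac1{4\kappa}+\frac14 .
\end{equation}

\begin{example}\label{ex:plain}
{\it Plain alternation}, that is, ACondG with $\gamma=\lambda=0$, uses each answer as the next query. By Lemma~\ref{le:basic}(i), each step satisfies $\|w-x^*\|^2\le\|v-x^*\|^2-(1-2\theta)\|w-v\|^2$ for $x^*\in A\cap B$; compare \cite{DFP}. Hence, for $\theta<1/2$, the shortest of the first $N$ steps ends at a point with $r(w)\le R/\sqrt{(1-2\theta)N}$. For $\theta\ge1/2$, $A=[0,1]$ and $B=[-1,0]$, the sequence $1,-1,1,\dots$ is an admissible run.
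\end{example}

\section{The lifted reflection method}\label{sec:method}
By Lemma~\ref{le:basic}(i), an answer $w\ne v$ provides both a point of $C$ and a half-space containing $C$. During its first $J$ steps, our method reflects a point $c^k$ in these half-spaces, in the manner of Motzkin and Schoenberg \cite{MoS}, and averages the answers. Afterwards it takes similar steps in a space of twice the dimension, with an auxiliary vector $d^k$. The parameters are chosen so that the difference between the two averages can be read from $(c^k,d^k)$.

For $k\in\N$, put
\[
p_k:=\beta^{(J-k)_+},\qquad q_k:=\frac\kappa2+2\sqrt{\kappa\bigl(\kappa+(k-J)_+\bigr)},\qquad M_k:=\sum_{j=0}^kp_j,
\]
with $M_{-1}:=0$. For $\theta=0$ this means $p_k=1$ and $q_k=0$. Note that $1/2\le p_k\le1$. For $k\ge1$, put
\[
a_k:=p_k+p_{k-1},\qquad \tau_k:=\frac{q_k-q_{k-1}}{a_k},\qquad s_k:=\frac{a_k}{p_k+\tau_kq_k}.
\]
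Let $C_k:=A$ for even $k$, and $C_k:=B$ for odd $k$.

\begin{algo}[Lifted reflection method]\label{alg:lift}\leavevmode
\begin{description}
\item[Step 0.] Take $x^0\in A$. Set $c^0=z^0=z^{-1}:=x^0$, $d^0:=0$ and $k\gets1$.
\item[Step 1.] Set $v^k:=c^{k-1}-\tau_kd^{k-1}$, and compute a $\theta$-projection $w^k$ of $v^k$ onto $C_k$.
\item[Step 2.] Set
\[
c^k:=c^{k-1}+s_k(w^k-v^k),\qquad d^k:=-d^{k-1}+\tau_ks_k(w^k-v^k),\qquad z^k:=\frac{M_{k-2}z^{k-2}+a_kw^k}{M_k}.
\]
\item[Step 3.] Set $k\gets k+1$ and go to Step 1.
\end{description}
\end{algo}

Since $M_k=M_{k-2}+a_k$ and $M_{-1}=0$, we have $z^k\in C_k$ for all $k\in\N$. The analysis rests on one identity and one inequality.

\begin{lemma}\label{le:id}
For all $k\in\N$, we have $M_kz^k-M_{k-1}z^{k-1}=p_kc^k+q_kd^k$.
\end{lemma}
\begin{proof}
For $k=0$ both sides equal $p_0x^0$. For $k\ge1$, Steps 1 and 2 give
\begin{align*}
(p_kc^k+q_kd^k)+(p_{k-1}c^{k-1}+q_{k-1}d^{k-1})
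&=a_k(c^{k-1}-\tau_kd^{k-1})+s_k(p_k+\tau_kq_k)(w^k-v^k)\\
&=a_kw^k=M_kz^k-M_{k-2}z^{k-2}.
\end{align*}
Subtracting the identity for $k-1$ gives the identity for $k$.
\end{proof}

\begin{lemma}\label{le:fejer}
For every $x^*\in A\cap B$, the sequence $V_k:=\|c^k-x^*\|^2+\|d^k\|^2$ is nonincreasing.
\end{lemma}
\begin{proof}
Expanding the squares and using Lemma~\ref{le:basic}(i) with $z=x^*$, we obtain
\begin{align*}
V_k-V_{k-1}&=2s_k\langle w^k-v^k,v^k-x^*\rangle+s_k^2(1+\tau_k^2)\|w^k-v^k\|^2\\
&\le s_k\bigl[s_k(1+\tau_k^2)-2(1-\theta)\bigr]\|w^k-v^k\|^2 .
\end{align*}
It remains to show that the bracket is nonpositive. If $k\le J$, then $\tau_k=0$ and $s_k=1+\beta=2(1-\theta)$.

Let $k>J$. Then $p_k=p_{k-1}=1$ and $s_k=2/(1+\tau_kq_k)$. Since $1/(1-\theta)=1+\kappa$, what we need is
\begin{equation}\label{eq:need}
\kappa(1+\tau_k^2)\le\tau_k(q_k-\tau_k).
\end{equation}
The numbers $\tilde q_j:=q_j-\kappa/2$ are at least $2\kappa$ and satisfy $\tilde q_k^2-\tilde q_{k-1}^2=4\kappa$. Therefore
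\begin{equation}\label{eq:tau}
\tau_k=\frac{2\kappa}{\tilde q_k+\tilde q_{k-1}}\le\frac12,\qquad\quad
\tau_k(q_k-\tau_k)=\frac{q_k^2-q_{k-1}^2}{4}=\kappa\Bigl(1+\frac{\tau_k}2\Bigr),
\end{equation}
and \eqref{eq:need} follows.
\end{proof}

\begin{theorem}\label{th:upper}
Assume that $A\cap B\ne\varnothing$, and let $R\ge\dist(x^0,A\cap B)$. For all $N\ge1$,
\begin{equation}\label{eq:upper}
\Lambda_N\,r(z^N)\le R\quad\mbox{if }N\le J,\qquad\quad\Bigl(\Lambda_N-\frac58\Bigr)r(z^N)\le R\quad\mbox{if }N>J,
\end{equation}
and, in both cases,
\begin{equation}\label{eq:crude}
r(z^N)\le\frac{2+4\sqrt{\kappa N}+5\kappa}{N+1}\,R.
\end{equation}
Moreover, $(z^{2k})_{k\in\N}\subset A$ and $(z^{2k+1})_{k\in\N}\subset B$ converge to the same point of $A\cap B$.
\end{theorem}
\begin{proof}
Take $x^*\in A\cap B$ with $\|x^0-x^*\|\le R$, so that $V_k\le R^2$ for all $k$. We have $z^N\in C_N$ and $(M_{N-1}z^{N-1}+p_Nx^*)/M_N\in C_{N-1}$. By Lemma~\ref{le:id},
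\begin{equation}\label{eq:key}
r(z^N)\le\frac{\|p_N(c^N-x^*)+q_Nd^N\|}{M_N}\le\frac{\sqrt{p_N^2+q_N^2}}{M_N}\,R .
\end{equation}
Since $M_N\ge(N+1)/2$, $p_N\le1$ and $q_N\le2\sqrt{\kappa N}+5\kappa/2$, this gives \eqref{eq:crude}. If $N\le J$, then $d^N=0$, and the first inequality in \eqref{eq:key} gives $r(z^N)\le p_NR/M_N=R/\Lambda_N$.

If $N>J$, put $U:=\sqrt{1+4\kappa(N-J)}$. By \eqref{eq:J}, $M_N\ge1/(4\kappa)+N-J=U^2/(4\kappa)$. Also, $\sqrt{1+q_N^2}\le\sqrt{U^2+4\kappa^2}+\kappa/2\le U+5\kappa/2$. Hence
\[
\frac{M_N}{\sqrt{p_N^2+q_N^2}}\ge\frac{U^2}{4\kappa(U+5\kappa/2)}\ge\frac{U-5\kappa/2}{4\kappa}=\Lambda_N-\frac58,
\]
which completes the proof of \eqref{eq:upper}.

We turn to convergence. The sequences $(c^k)$ and $(d^k)$ are bounded, and Lemma~\ref{le:id} gives $M_kz^k=\sum_{j=0}^k(p_jc^j+q_jd^j)$. We claim that $\sum_{j=0}^kq_jd^j=o(k)$. This is trivial for $\theta=0$. For $\theta>0$, the relation $d^j+d^{j-1}=\tau_j(c^j-c^{j-1})$ yields
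\[
2\sum_{j=0}^kq_jd^j=\sum_{j=1}^kq_j\tau_j(c^j-c^{j-1})-\sum_{j=1}^k(q_j-q_{j-1})d^{j-1}+q_kd^k .
\]
The last two terms have norm at most $q_kR=o(k)$. By \eqref{eq:tau}, $\tau_j\to0$ and $q_j\tau_j\to\kappa$, so the first term is $\kappa(c^k-c^0)+o(k)$. This proves the claim. Consequently,
\begin{equation}\label{eq:cesaro}
z^k-\frac1{M_k}\sum_{j=0}^kp_jc^j\to0.
\end{equation}
Thus $(z^k)$ is bounded, and by \eqref{eq:crude} its cluster points lie in $A\cap B$. Let $x'$ and $x''$ be two of them. Applying Lemma~\ref{le:fejer} to both and subtracting, we see that $\langle c^k,x'-x''\rangle$ converges. By \eqref{eq:cesaro}, so does $\langle z^k,x'-x''\rangle$. Hence $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, that is, $x'=x''$.
\end{proof}

\section{The optimal rate for two sets with nonempty intersection}\label{sec:opt}
In this section we show that no method improves on Algorithm~\ref{alg:lift}, apart from a bounded additive term in $R/r(z)$ when $N>J$.

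\subsection{A resisting pair of sets}
We build the two sets while the method runs, adding one linear inequality per call. Within the directions seen so far, the sets always appear separated by a slab. Each call tilts the slab in a new direction $e_k$, which alone would produce a hard instance for exact projections. The tolerance is spent on a second new direction $e_k'$, which lets a common point satisfy the new inequality while remaining inside the slab.

\begin{lemma}\label{le:lower}
Let $N\ge1$ and $n\ge3N+2$. There are $x^0,y^0\in\R^n$ and $R>0$ with the following property. For every method with $N$ calls, even one that is also given $y^0$, there are polyhedra $A\ni x^0$ and $B\ni y^0$, admissible answers, and a point $x^*\in A\cap B$ with $\|x^0-x^*\|\le R$ and $\|y^0-x^*\|\le4R$, such that the output $z$ satisfies
\[
r(z)\ge\frac R{\Lambda_N}\quad\mbox{if }N\le J,\qquad\quad r(z)\ge\frac R{\Lambda_N+1}\quad\mbox{if }N>J.
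\]
\end{lemma}
\begin{proof}
{\it Parameters.} For $k\le J$, let $b_k:=\beta^k$ and $L_k:=\sum_{j<k}\beta^j$. For $k>J$, let $b_k:=1/2$ and $L_k:=1/(4\theta)$. In both cases $b_k=1-2\theta L_k\in[1/2,1]$, and $(L_k)$ is nondecreasing. Put $G_k:=b_kL_k$. Then $G_0=0$, $G_1\ge1/8$, and
\begin{equation}\label{eq:dG}
G_k-G_{k-1}=(L_k-L_{k-1})(b_k+b_{k-1}-1)\ge0,
\end{equation}
with equality only if $b_k=b_{k-1}=1/2$. Define $\rho\ge1$ by
\[
\rho^2:=\frac{L_N}{b_N}\quad\mbox{if }N\le J,\qquad\quad
\rho^2:=\frac{L_J}{b_J}+2\theta+2(1-\theta)(N-J)\quad\mbox{if }N>J.
\]
Finally, define $\ell,R>0$ by $\ell^2:=b_N\sqrt{G_N}/\rho$ and $R^2:=\rho^2+b_N^2/\ell^2$.

\smallskip
{\it The sets.} We choose orthonormal vectors $e_1,e_1',\dots,e_N,e_N',e_*$ as follows. The vector $e_1$ is fixed in advance, and we set $x^0:=0$ and $y^0:=-e_1/\sqrt{G_1}$. When the $k$th query $v^k$ is made, we choose $e_k'$, and also $e_k$ if $k\ge2$, orthogonal to $v^1,\dots,v^k$. When $z$ is output, we choose $e_*$ orthogonal to $v^1,\dots,v^N,z$. This is possible because $n\ge3N+2$.

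Let $\chi_k:=1$ if call $k$ concerns $A$ and $\chi_k:=-1$ if it concerns $B$, and let $\chi_0:=1$. Define
\[
f_k:=\sum_{j=1}^k\sqrt{G_j-G_{j-1}}\,e_j,\qquad h_k(x):=\frac12+\langle f_k,x\rangle,\qquad
g_k(x):=\chi_kh_k(x)+\sqrt{\kappa G_k}\,\langle e_k',x\rangle-\frac12 .
\]
The sets are $A:=S_1$ and $B:=S_{-1}$, where
\[
S_\chi:=\Bigl\{x:\ g_k(x)\ge0\mbox{ for all }1\le k\le N\mbox{ with }\chi_k=\chi,\quad \chi h_N(x)+\ell\langle e_*,x\rangle\ge\frac12\Bigr\}.
\]
Since $h_k(x^0)=1/2$ and $h_k(y^0)=-1/2$ for $k\ge1$, we have $x^0\in A$ and $y^0\in B$. The gradients $n_k:=\chi_kf_k+\sqrt{\kappa G_k}\,e_k'$ of the functions $g_k$ satisfy
\begin{equation}\label{eq:gram}
\|n_k\|^2=(1+\kappa)G_k,\qquad\quad\langle n_j,n_k\rangle=\langle n_j,\chi_kf_k\rangle=G_j>0\quad\mbox{if } 1\le j<k,\ \chi_j=\chi_k .
\end{equation}

\smallskip
{\it The answers.} At call $k$, let $I:=\{j:1\le j<k,\ \chi_j=\chi_k\}$, and let $\bar w$ be the exact projection of $v^k$ onto
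\[
\{x:\ g_j(x)\ge0\mbox{ for }j\in I,\quad \chi_kh_k(x)\ge1/2\}.
\]
This polyhedron involves only vectors that have already been chosen. It is nonempty because, by \eqref{eq:gram}, it contains all large positive multiples of $\chi_kf_k$. The optimality conditions give multipliers $\mu_j\ge0$ such that
\[
\bar w=v^k+\sum_{j\in I}\mu_jn_j+\mu_k\chi_kf_k,\qquad \mu_jg_j(\bar w)=0\ \ (j\in I),\qquad\mu_k\Bigl(\chi_kh_k(\bar w)-\frac12\Bigr)=0 .
\]
In particular, $\langle e_k',\bar w\rangle=0$. We answer with
\[
w^k:=\bar w+\mu_k\sqrt{\kappa G_k}\,e_k'=v^k+\sum_{j\in I\cup\{k\}}\mu_jn_j .
\]
Then $g_j(w^k)=g_j(\bar w)\ge0$ for $j\in I$, and
\[
g_k(w^k)=\Bigl(\chi_kh_k(\bar w)-\frac12\Bigr)+\kappa G_k\mu_k\ge0.
\]
All vectors chosen after call $k$ are orthogonal to $w^k$. At the point $w^k$, every remaining inequality of $S_{\chi_k}$ therefore reads $\chi_kh_k(\bar w)\ge1/2$, which holds. Thus $w^k\in S_{\chi_k}$. Moreover, for every $x\in S_{\chi_k}$,
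\[
\langle v^k-w^k,x-w^k\rangle=\sum_{j\in I\cup\{k\}}\mu_j\bigl(g_j(w^k)-g_j(x)\bigr)\le\kappa G_k\mu_k^2=\theta\|\mu_kn_k\|^2\le\theta\|w^k-v^k\|^2,
\]
where the last two steps use \eqref{eq:gram}. So $w^k$ is a $\theta$-projection of $v^k$ onto $S_{\chi_k}$.

\smallskip
{\it A common point.} Let $x^*:=\sum_{k=1}^N(\xi_ke_k+\xi_k'e_k')+(b_N/\ell)e_*$, where
\[
\sqrt{G_k-G_{k-1}}\;\xi_k=\chi_k\Bigl(b_k-\frac12\Bigr)-\chi_{k-1}\Bigl(b_{k-1}-\frac12\Bigr),\qquad\sqrt{\kappa G_k}\;\xi_k'=1-b_k .
\]
Whenever a coefficient on the left vanishes, so does the right-hand side, and we take that coordinate to be zero. By telescoping, $h_k(x^*)=\chi_k(b_k-1/2)$. Hence $g_k(x^*)=0$ for all $k$, and $\pm h_N(x^*)+b_N\ge1/2$. Thus $x^*\in A\cap B$.

Using $1-b_k=2\theta L_k$ and \eqref{eq:dG}, we have
\[
(\xi_k')^2=\frac{2(1-\theta)(1-b_k)}{b_k},\qquad\quad \xi_k^2\le\frac{b_k+b_{k-1}-1}{L_k-L_{k-1}}\quad\mbox{if }G_k>G_{k-1}.
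\]
For $k\le J$ we have $L_k-L_{k-1}=b_{k-1}=b_k/\beta$, so that
\[
\xi_k^2+(\xi_k')^2\le\frac{(1+\beta)b_k-\beta+(1+\beta)(1-b_k)}{b_k}=\beta^{-k}.
\]
For $k>J$ we have $(\xi_k')^2=2(1-\theta)$. Also, $\xi_{J+1}^2\le2\theta$, and $\xi_k=0$ for $k>J+1$. Since $\sum_{k=1}^m\beta^{-k}=L_m/b_m$ for $m\le J$, we conclude that $\|x^*\|^2\le\rho^2+b_N^2/\ell^2=R^2$. As $R\ge1$, we also have $\|y^0-x^*\|\le\sqrt8+R\le4R$.

\smallskip
{\it The residual.} The last inequality in the definition of $S_\chi$ has a normal of length $\sqrt{G_N+\ell^2}$, and $\langle e_*,z\rangle=0$. Therefore
\[
r(z)\ge\frac{(1/2-h_N(z))+(1/2+h_N(z))}{\sqrt{G_N+\ell^2}}=\frac1{\sqrt{G_N+\ell^2}} .
\]
Put $W:=\rho\sqrt{G_N}$. The choice of $\ell$ gives $R^2(G_N+\ell^2)=(W+b_N)^2$, so $r(z)\ge R/(W+b_N)$. If $N\le J$, then $W=L_N$ and $W+b_N=\Lambda_N$, as required.

If $N>J$, then $b_N=1/2$ and $G_N=1/(8\theta)$, so
\[
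W^2=\frac{L_J}{8\theta b_J}+\frac14+\frac{N-J}{4\kappa},\qquad\mbox{while}\qquad\Lambda_N^2=\frac1{16\kappa^2}+\frac{N-J}{4\kappa}.
\]
It suffices to show that $W\le\Lambda_N+1/2$. For $J=0$ this is clear, because $L_0=0$. For $J\ge1$ we have $\theta\le1/4$, hence $\Lambda_N\ge1/(4\kappa)\ge3/4$. Furthermore, $L_J/(8\theta b_J)\le1/(16\theta^2)=(1/(4\kappa)+1/4)^2$. Thus
\[
W^2\le\Lambda_N^2+\frac1{8\kappa}+\frac5{16}\le\Lambda_N^2+\frac{\Lambda_N}2+\frac5{16}\le\Bigl(\Lambda_N+\frac12\Bigr)^2. \qedhere
\]
\end{proof}

\begin{remark}
The hard sets may be taken compact, as in \cite{DFP}. Replace each of them by the convex hull of $x^*$, its starting point and its answers. The answers remain $\theta$-projections, and $r(z)$ does not decrease.
\end{remark}

\subsection{The main theorem}
\begin{theorem}\label{th:main}
For all $0\le\theta<1$ and $N\ge1$,
\[
\frac1{\E_N(\theta)}=\Lambda_N\quad\mbox{if }N\le J,\qquad\quad\Lambda_N-\frac58\le\frac1{\E_N(\theta)}\le\Lambda_N+1\quad\mbox{if }N>J.
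\]
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:lift} computes $z^N$ with $N$ calls. Combine \eqref{eq:upper} with Lemma~\ref{le:lower}.
\end{proof}

\begin{corollary}\label{co:order}
For $0<\varepsilon\le1/2$, the least $N$ with $\E_N(\theta)\le\varepsilon$ is $\Theta(1/\varepsilon+\kappa/\varepsilon^2)$. For fixed $\theta\in(0,1)$, it is $(4+o(1))\kappa/\varepsilon^2$ as $\varepsilon\to0$. The lower bounds also hold for methods that are given $y^0$ as in Lemma~\ref{le:lower}.
\end{corollary}
\begin{proof}
The upper bound on the order follows from \eqref{eq:crude}, and the asymptotic formula from Theorem~\ref{th:main}. Suppose that $N$ calls guarantee $r(z)\le\varepsilon R$. Exact projections are admissible answers, so Lemma~\ref{le:lower} with tolerance $0$ gives $1/\varepsilon\le N+1$. For $\theta>0$, the same lemma gives
\begin{equation}\label{eq:sqrt}
1/\varepsilon\le1+\sqrt{N/\kappa}.
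\end{equation}
Indeed, if $N>J$, then $1/(4\kappa)\le N$ by \eqref{eq:J}, so $\Lambda_N^2\le N/(2\kappa)$. If $N\le J$, then $\kappa\le4\theta$ and $\Lambda_N-1\le\sum_{j<N}\beta^j\le\min\{N,1/(4\theta)\}\le\sqrt{N/\kappa}$. Hence $N\ge\max\{1/(2\varepsilon),\kappa/(4\varepsilon^2)\}$.
\end{proof}

\begin{remark}
The error $\E_N(\theta)$ is nondecreasing in $\theta$, and \eqref{eq:sqrt} shows that it tends to $1$ as $\theta\uparrow1$. So for $\theta\ge1$ no method has a better dimension-free guarantee than the one that outputs $x^0$.
\end{remark}

\begin{example}
Take $\varepsilon=10^{-3}$. The optimal number of calls is $999$ for $\theta=0$ and $1115$ for $\theta=10^{-4}$. It is about $4\cdot10^4$ for $\theta=10^{-2}$, and about $10^6$ for $\theta=1/5$. For fixed $\theta\in(0,1/2)$, the bound of Example~\ref{ex:plain} for plain alternation exceeds the optimal number asymptotically by the factor $(1-\theta)/(4\theta(1-2\theta))$, which is $5/3$ at $\theta=1/5$.
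\end{example}

\section{The optimal complexity in three other settings}\label{sec:other}

\subsection{Two sets with possibly empty intersection}
For disjoint sets, the analysis in \cite{DFP} requires summable forcing parameters. We show that any fixed $\theta<1$ suffices, at no extra cost in order.

\begin{theorem}\label{th:empty}
Let $(x^0,y^0)\in A\times B$, and assume that some pair in $A\times B$ attaining $\dist(A,B)$ lies within a known distance $R>0$ of $(x^0,y^0)$. For $0<\varepsilon\le1/10$, in the worst case $\Theta(1/\varepsilon+\kappa/\varepsilon^2)$ calls are necessary and sufficient to find $(x,y)\in A\times B$ with $\|x-y\|\le\dist(A,B)+\varepsilon R$.
\end{theorem}
\begin{proof}
Necessity follows from Corollary~\ref{co:order} with accuracy $\sqrt{17}\,\varepsilon\le1/2$. Indeed, in Lemma~\ref{le:lower} the distance from $(x^0,y^0)$ to $(x^*,x^*)$ is at most $\sqrt{17}$ times the radius used there.

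For sufficiency, let $\delta:=\dist(A,B)$ and $h(x,y):=\|x-y\|$, a $\sqrt2$-Lipschitz function. We maintain numbers $\ell\in[0,\delta]$ and $\Delta>0$, and a pair in $A\times B$ at which $h\le\ell+\Delta$. Initially the pair is $(x^0,y^0)$, $\Delta=\sqrt2R$ and $\ell=(h(x^0,y^0)-\Delta)_+$.

At each stage, let $D:=\{(x,y):h(x,y)\le\ell+\Delta/2\}$. This is a known closed convex set, so projecting onto it needs no calls. Using Lemma~\ref{le:basic}(iii), run Algorithm~\ref{alg:lift} on the sets $A\times B$ and $D$ from $(x^0,y^0)$. Stop at the first even $N$ for which the right-hand side of \eqref{eq:crude} is at most $\Delta/(4\sqrt2)$. This takes $O(R/\Delta+\kappa R^2/\Delta^2)$ calls and gives $z^N\in A\times B$.

If $h(z^N)\le\ell+3\Delta/4$, replace the stored pair by $z^N$. Otherwise, by Theorem~\ref{th:upper}, the optimal pair does not belong to $D$. Then $\delta>\ell+\Delta/2$, and we replace $\ell$ by $\ell+\Delta/4$. In both cases the maintained properties hold with $3\Delta/4$ in place of $\Delta$. We stop when $\Delta\le\varepsilon R$. Summing the geometrically growing bounds for the stages gives $O(1/\varepsilon+\kappa/\varepsilon^2)$ calls.
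\end{proof}

\subsection{Two linearly regular sets}
We call the pair $(A,B)$ {\it $\sigma$-regular} if $A\cap B\neq\varnothing$ and $\sigma\dist(z,A\cap B)\le r(z)$ for all $z$. This is linear regularity \cite{BB}, the usual hypothesis for linear convergence.

\begin{theorem}\label{th:linear}
Let $\sigma,\varepsilon\in(0,1/2]$. On $\sigma$-regular pairs, in the worst case
\[
\Theta\left(\Bigl(\frac1\sigma+\frac\kappa{\sigma^2}\Bigr)\log\frac1\varepsilon\right)
\]
calls are necessary and sufficient to pass from $x^0\in A$ to a point $z$ with $\dist(z,A\cap B)\le\varepsilon\dist(x^0,A\cap B)$.
\end{theorem}
\begin{proof}
By \eqref{eq:crude}, an even number $N=O(1/\sigma+\kappa/\sigma^2)$ of iterations gives $z^N\in A$ with $r(z^N)\le(\sigma/2)\dist(x^0,A\cap B)$. This halves the distance to $A\cap B$, and restarting proves sufficiency.

For necessity we give two constructions against a method with $N\ge1$ calls. In both, $x^0=0$, the dimension is large enough, and orthonormal vectors $e_1,e_2,\dots$ are chosen during the run. For $k\le N$, the vector $e_k$ is chosen at call $k$, orthogonal to the first $k$ queries. The later vectors are orthogonal to all queries and to the output.

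\smallskip
{\it The term $1/\sigma$.} This is a version of the classical chain instance \cite{NY}, with exact projections. Let $\omega:=\sqrt{(1-\sigma)/(1+\sigma)}$, and put
\[
x^*:=\sum_{j=1}^{2N}\omega^{j-1}e_j,\qquad n_0:=e_1,\qquad n_j:=\frac{e_{j+1}-\omega e_j}{\sqrt{1+\omega^2}}\quad(1\le j<2N).
\]
Let $A$ be defined by the equations $\langle n_j,x-x^*\rangle=0$ with $j$ odd, and $B$ by those with $j$ even. Normals of equal parity are orthonormal, and $\langle n_j,x^*\rangle=0$ for $j\ge1$. Hence $0\in A$, and the $k$th query satisfies all equations with $j\ge k$. Its exact projections therefore involve only $e_1,\dots,e_k$.

To check regularity, let $c:=2\omega/(1+\omega^2)=\sqrt{1-\sigma^2}$. For $y_A=\sum_{j\,{\rm odd}}t_jn_j$ and $y_B=\sum_{j\,{\rm even}}t_jn_j$,
\[
|\langle y_A,y_B\rangle|\le\frac c2\Bigl(\sqrt2\,|t_0t_1|+\sum_{j\ge1}|t_jt_{j+1}|\Bigr)\le\frac c2\bigl(\|y_A\|^2+\|y_B\|^2\bigr).
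\]
By homogeneity, $|\langle y_A,y_B\rangle|\le c\|y_A\|\|y_B\|$, so $\|y_A+y_B\|\ge\sigma\max\{\|y_A\|,\|y_B\|\}$. Given $x$, write the component of $x-x^*$ in the span of the normals as $y=y_A+y_B$. Then $\|y\|=\dist(x,A\cap B)$, and
\[
\|y\|^2=\langle x-x^*,y_A+y_B\rangle\le\dist(x,A)\|y_A\|+\dist(x,B)\|y_B\|\le r(x)\|y\|/\sigma .
\]
So the pair is $\sigma$-regular. The output satisfies $\dist(z,A\cap B)^2\ge\sum_{j=N+1}^{2N}\omega^{2(j-1)}\ge\omega^{2N}\|x^*\|^2/2$. Since $\ln(1/\omega)\le2\sigma$, success requires $N\ge\ln(1/\varepsilon)/(4\sigma)$.

\smallskip
{\it The term $\kappa/\sigma^2$.} We may assume that $\kappa\ge2\sigma$, since otherwise the first construction suffices. Define $\nu,\omega>0$ by $\nu^2:=\sigma^2/(\kappa(1-\sigma^2))\le1/3$ and $\omega^2:=1-\nu^2$. We work with points $(x,t)\in\R^n\times\R$ and take the vectors $e_i$ in the first factor. Put $c_i:=\omega^{i-1}$ for $i\le N$, $c_{N+1}:=\omega^N/\nu$, and
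\[
\phi_i(x):=(c_i-\langle e_i,x\rangle)_+,\qquad
\phi:=\Bigl(\sum_{i\le N+1}\phi_i^2\Bigr)^{1/2},\qquad
F_j:=\Bigl(\nu^2\sum_{i<j}\phi_i^2+\phi_j^2\Bigr)^{1/2}\quad(1\le j\le N).
\]
Let $F_{N+1}:=\nu\phi$ and $F:=\max_jF_j$. Each $F_j$ is convex, $1$-Lipschitz and nonincreasing along every $e_i$. Define
\[
A:=\{(x,t):t\le0\},\qquad B:=\{(x,t):t\ge\sqrt\kappa\,F(x)\}.
\]
Then $A\cap B=\{(x,0):\phi(x)=0\}$, and the distance from $(x,t)$ to this set is the length of $(\phi(x),t)$. The map $(x,t)\mapsto(\phi(x),t)$ is nonexpansive. With $\psi:=\arcsin\sigma$, we have $\tan\psi=\sqrt\kappa\,\nu$, so this map sends $A$ and $B$ into the planar sectors with polar angles in $[-\pi/2,0]$ and $[\psi,\pi/2]$. The distances from a unit vector of the right half-plane to these sectors add up to at least $\sin\psi$. Hence the pair is $\sigma$-regular.

Calls to $A$ are answered exactly. Suppose that call $k$ concerns $B$, with query $v=(x,t)$. Then $\phi_i(x)=c_i$ for $i\ge k$, which gives
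\[
F_j(x)^2=\nu^2\sum_{i<k}\phi_i(x)^2+\omega^{2(k-1)},\qquad k\le j\le N+1 .
\]
Thus $F(x)=F_j(x)$ for some $j\le k$ that can be identified at call $k$. Take a subgradient $-u$ of $F_j$ at $x$. It is also a subgradient of $F$, and $u$ is a nonnegative combination of $e_1,\dots,e_k$ with $\|u\|\le1$. Let $\Delta:=(\sqrt\kappa F(x)-t)_+$, and answer with $w:=v+\Delta(\sqrt\kappa\,u,1)$. Since $F$ does not increase along $u$, we have $w\in B$. For $z'=(x',t')\in B$, the subgradient inequality gives
\[
\langle w-v,z'-v\rangle=\Delta\bigl(\sqrt\kappa\,\langle u,x'-x\rangle+t'-t\bigr)\ge\Delta^2\ge\frac{\|w-v\|^2}{1+\kappa}.
\]
By Lemma~\ref{le:basic}(i), $w$ is a $\theta$-projection. Finally, the initial distance to $A\cap B$ is $\phi(0)=1/\nu$, and that of the output is at least $c_{N+1}=\omega^N/\nu$. Since $\ln(1/\omega)\le\nu^2\le4\sigma^2/(3\kappa)$, success requires $N\ge(3\kappa/(4\sigma^2))\ln(1/\varepsilon)$.
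\end{proof}

\subsection{The three-term tolerance}
Now each call also specifies a reference point $u$ in the selected set, and the answer is any point of that set satisfying \eqref{eq:three}. We assume that $\gamma,\theta,\lambda\ge0$ satisfy
\[
\gamma\le1,\qquad \mu:=\frac12-\theta-\lambda>0,
\]
and we put $\eta:=\gamma+\theta+2\theta^2/\mu$. This covers all constant parameters allowed in \cite{DFP} for intersecting sets when both projections are inexact.

For the upper bound we use the accelerated scheme of \cite{AT}, which also underlies conditional gradient sliding \cite{LZ}, with step sizes capped in the spirit of \cite{DGN2}. It runs in $\R^n\times\R^n$, where $\Pi(x,y):=\frac12(x-y,y-x)$ is an orthogonal projector. One call to each set yields \eqref{eq:three} for $C=A\times B$. Let $\alpha_k:=\min\{\mu k/2,\,1/(2\eta)\}$, where $1/0=\infty$, and let $T_k:=\sum_{j=1}^k\alpha_j$.

\begin{algo}[Accelerated method with capped steps]\label{alg:cap}\leavevmode
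\begin{description}
\item[Step 0.] Take $z^0=u^0=(x^0,y^0)\in A\times B$, and set $k\gets1$.
\item[Step 1.] Set $g^k:=\Pi(T_{k-1}z^{k-1}+\alpha_ku^{k-1})/T_k$. Compute $u^k\in A\times B$ satisfying \eqref{eq:three} with $w=u^k$, $u=u^{k-1}$ and $v=u^{k-1}-\alpha_kg^k$.
\item[Step 2.] Set $z^k=(x^k,y^k):=(T_{k-1}z^{k-1}+\alpha_ku^k)/T_k$.
\item[Step 3.] Set $k\gets k+1$ and go to Step 1.
\end{description}
\end{algo}

\begin{theorem}\label{th:three}
Assume that $\|x^0-x^*\|^2+\|y^0-x^*\|^2\le R^2$ for some $x^*\in A\cap B$. Then Algorithm~\ref{alg:cap} generates $x^k\in A$ and $y^k\in B$ with
\[
\|x^k-y^k\|^2\le8R^2\max\Bigl\{\frac1{\mu k^2},\frac\eta k\Bigr\},\qquad k\ge1 .
\]
For $0<\varepsilon\le1/10$, in the worst case $\Theta(1/\varepsilon+(\gamma+\theta)/\varepsilon^2)$ calls are necessary and sufficient to reach $r(z)\le\varepsilon R$. The constant in the upper bound depends only on $\mu$.
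\end{theorem}
\begin{proof}
Write $z^*=(x^*,x^*)$, $g=g^k$, $\alpha=\alpha_k$ and $d=u^k-u^{k-1}$. Since $\langle g,z^*\rangle=0$, inequality \eqref{eq:three} at $z^*$ becomes
\[
\|u^k-z^*\|^2-\|u^{k-1}-z^*\|^2+\|d\|^2+2\alpha\langle g,u^k\rangle\le2\gamma\alpha^2\|g\|^2+2\theta\|d+\alpha g\|^2+2\lambda\|d\|^2 .
\]
Using $4\theta\alpha\langle d,g\rangle\le\mu\|d\|^2+(4\theta^2/\mu)\alpha^2\|g\|^2$ and $2\eta\alpha\le1$, we obtain
\begin{equation}\label{eq:one}
\|u^k-z^*\|^2+2\alpha\langle g,u^k\rangle+\mu\|d\|^2\le\|u^{k-1}-z^*\|^2+\alpha\|g\|^2 .
\end{equation}
Since $\alpha_j\ge j\alpha/k$ for $j\le k$, we have $T_k\ge k\alpha/2\ge\alpha^2/\mu$. Also, $\Pi z^k-g=(\alpha/T_k)\Pi d$. Therefore
\begin{align*}
T_k\|\Pi z^k\|^2&=2T_k\langle g,z^k\rangle-T_k\|g\|^2+T_k\|\Pi z^k-g\|^2\\
&\le2T_{k-1}\langle g,\Pi z^{k-1}\rangle+2\alpha\langle g,u^k\rangle-T_k\|g\|^2+\mu\|d\|^2\\
&\le T_{k-1}\|\Pi z^{k-1}\|^2+2\alpha\langle g,u^k\rangle-\alpha\|g\|^2+\mu\|d\|^2 .
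\end{align*}
Adding \eqref{eq:one} shows that $T_k\|\Pi z^k\|^2+\|u^k-z^*\|^2$ is nonincreasing. Hence $\|x^k-y^k\|^2=2\|\Pi z^k\|^2\le2R^2/T_k\le4R^2/(k\alpha_k)$, which is the stated bound. Sufficiency follows because $r(x^k)\le\|x^k-y^k\|$ and $\eta\le(1+1/\mu)(\gamma+\theta)$.

For necessity, let $\theta':=\max\{\theta,\gamma/4\}\le1/2$. By Lemma~\ref{le:basic}(ii), a $\theta'$-projection $w$ of $v$ onto $C$ satisfies $\|w-v\|\le2\|v-u\|$ for all $u\in C$. It therefore satisfies \eqref{eq:three} for every reference point. Now apply Corollary~\ref{co:order} with tolerance $\theta'\ge(\gamma+\theta)/5$ and accuracy $\sqrt{17}\,\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined what feasible inexact projections cost in Problem~\eqref{eq:cfp}. To keep the complexity of exact projections at relative accuracy $\varepsilon$, the parameters $\gamma$ and $\theta$ must be $O(\varepsilon)$, while $\lambda$ may stay constant. For fixed $\theta\in(0,1/2)$, plain alternation already has the optimal order. Algorithm~\ref{alg:lift} also applies to any finite number of sets, by taking $A$ to be the diagonal of the product space and $B$ the product of the sets. Theorem~\ref{th:upper} then bounds the root mean square of the distances to the sets.

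Our lower bounds concern deterministic methods in high dimension that use only the returned points. They do not cover methods that reuse the vertices found inside the conditional gradient subroutine, and they do not count its inner iterations. Randomized methods, fixed dimension, and the exact value of $\E_N(\theta)$ for $N>J$ remain to be studied.

\end{document}
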